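# How much mismatch does nominal MPC tolerate at the setpoint? A guaranteed margin with sharp exponent 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nominal MPC with quadratic costs is known to remain exponentially stabilizing under sufficiently small plant-model mismatch that vanishes at the setpoint. We compare the mismatch it tolerates with the most that any controller tolerates. We consider state feedback, continuously differentiable models with stabilizable linearization, and input constraints that are inactive at the setpoint. The mismatch is unstructured and time varying, has small amplitude, and is bounded by $\delta|(x,u)|$. Let $\delta_*$ be the supremum of the slopes $\delta$ tolerated by causal controllers. We prove that MPC with stage cost $|x|^2+|u|^2$ and a sufficiently long horizon has a margin of at least $c\,\delta_*^{5/4}/\log^2(e/\delta_*)$. The constant $c$ is very small, but it is independent of the model and its dimensions. The exponent is sharp: on a family of two-state linear models with $\delta_*\to0$, every quadratic cost MPC has margin $O(\delta_*^{5/4})$. Finally, with suitable convex $q$-norm costs, nominal MPC has a margin arbitrarily close to $\delta_*$ for every horizon.

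## 1 Introduction

A model predictive controller is designed on a model and operated on a plant, and the two never agree. The designer can ignore the mismatch and rely on feedback, or account for it with a more elaborate robust design. To choose between these options, one needs to know how much robustness the first one gives up.

Two kinds of guarantee are available for nominal model predictive control (MPC). *Inherent robustness* means that small disturbances keep the closed loop near the setpoint. It can fail (Grimm et al., 2004), but it holds for standard input-constrained designs (Allan et al., 2017). *Strong stability* means that the closed loop converges to the setpoint itself, which is possible when the mismatch vanishes there. Building on Santos and Biegler (1999), Kuntz and Rawlings (2026) proved strong exponential stability for quadratic costs, differentiable dynamics, and sufficiently small mismatch. They also asked about other costs, including $q$-norms.

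Further sufficient bounds on the mismatch were given by Schimperna et al. (2025) and Liu et al. (2026). Moldenhauer et al. (2026) obtained bounds that are uniform in the horizon, in terms of Lipschitz and cost controllability constants. For linear models, Simchowitz and Foster (2020) showed that the certainty equivalent regulator tolerates constant errors up to an inverse polynomial in the norm of the Riccati solution. These results do not compare the nominal design with other controllers. When the margin is small, they do not say whether the design or the plant is responsible.

There is reason to doubt that a general comparison exists. Optimal regulators can have arbitrarily small margins (Doyle, 1978). Nonlinear state feedback has no advantage over linear feedback for uncertainty described by integral quadratic constraints (Savkin and Petersen, 1995). With a structured time-varying parameter, however, it can stabilize a system that no linear static feedback stabilizes (Blanchini and Megretski, 1999). Near the setpoint, quadratic cost MPC is a linear static feedback to first order.

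In this article we show that a comparison does exist for unstructured mismatch, and we determine its exponent. We assume state feedback, a continuously differentiable model with stabilizable linearization, and input constraints that are inactive at the setpoint. Let $\delta_{\rm MPC}$ be the supremum of the slopes $\delta$ for which the MPC tolerates all time-varying mismatch of size at most $\delta|(x,u)|$ and of sufficiently small amplitude. Let $\delta_*$ be the corresponding supremum over all causal controllers.

- With stage cost $|x|^2+|u|^2$, and either a long horizon or a terminal cost close to the Riccati solution (Theorem 3),
$$
c\,\frac{\delta_*^{5/4}}{\log^2(e/\delta_*)}\le\delta_{\rm MPC}\le\delta_* .
$$
The constant $c$ is absolute. Thus, if this untuned MPC is sufficiently fragile at the setpoint, so is every min-max, tube, or adaptive controller.
- The exponent $5/4$ cannot be lowered, even with two states and the best choice of quadratic weights and horizon (Theorem 5).
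- With model-dependent convex $q$-norm costs, nominal MPC attains any margin below $\delta_*$, for every horizon (Theorem 4).

The first result is the main one. Its proof uses a comparison of spread and second moment that we borrow from the solution of the maximum overhang problem (Paterson et al., 2009). The example behind the second is a quantitative, discrete-time relative of the example of Blanchini and Megretski (1999). The third turns the Lyapunov functions of Blanchini (1995) and Blanchini and Miani (1999) into MPC costs. The idea that the cost can compensate for a wrong model also appears in Gros and Zanon (2020).

Section 2 states the problem and Section 3 defines the margins. Section 4 uses inherent robustness to reduce the analysis to a neighborhood of the setpoint. Section 5 contains the guarantees, Section 6 the example, and Section 7 some open questions. The longer proofs of propositions are in the appendix.

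**Notation.** The Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$ is $|\cdot|$, and $|x|_P^2:=x^*Px$. The closed real unit ball is $\mathbb B$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_q$ for the vector $q$-norm. Sublevel sets are $\operatorname{lev}_\rho V:=\{x: V(x)\le\rho\}$. The classes $\mathcal K$, $\mathcal K_\infty$, and $\mathcal{KL}$ have their usual meanings. We abbreviate $z:=(x,u)$.

## 2 Problem statement

The model is $x^+=\hat f(x,u)$, with $x\in\mathbb R^n$ and $u\in\mathbb U\subset\mathbb R^m$. The plant is
$$
x^+=\hat f(x,u)+w,\qquad |w|\le\min\{\delta|(x,u)|,\ \eta\}. \tag{1}
$$
Within this bound, $w$ may vary arbitrarily in time. We call $\delta$ the *slope* of the mismatch and $\eta$ its *amplitude*. Near the origin, (1) is the family $x^+=\hat f(z)+\Theta z$ with a time-varying matrix satisfying $\|\Theta\|\le\delta$.

Inherent robustness brings the state close to the origin when $\eta$ is small. Whether the state then converges depends on $\delta$, which is the quantity we study.

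### 2.1 Nominal MPC and basic assumptions

Let $\hat\phi(k;x,\mathbf u)$ be the solution of the model under the input sequence $\mathbf u$. For a horizon $N\ge1$, the MPC minimizes
$$
V_N(x,\mathbf u):=\sum_{k=0}^{N-1}\ell(\hat\phi(k;x,\mathbf u),u(k))+V_f(\hat\phi(N;x,\mathbf u))
$$
over $\mathbf u\in\mathbb U^N$, subject to $\hat\phi(N;x,\mathbf u)\in\mathbb X_f$. The optimal value is $V_N^0(x)$, taken to be infinite when the problem is infeasible. We fix any minimizer $\mathbf u^0(x)$ and call its first entry $\kappa_N(x)$.

**Assumption 1 (Model).** The function $\hat f$ is continuously differentiable and $\hat f(0,0)=0$. Its linearization $(A,B)$ at the origin is stabilizable. The set $\mathbb U$ is compact and has the origin in its interior.

**Assumption 2 (Costs and terminal set).** The costs $\ell$ and $V_f$ are continuous, nonnegative, and zero at the origin. For some $\alpha_1\in\mathcal K_\infty$ and $c_f>0$, we have $\ell(z)\ge\alpha_1(|z|)$ and $\mathbb X_f=\operatorname{lev}_{c_f}V_f$. For each $x\in\mathbb X_f$, some $u\in\mathbb U$ satisfies
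$$
\ell(x,u)+V_f(\hat f(x,u))\le V_f(x).
$$

Under these assumptions, feasible problems have minimizers and $V_N^0\le V_f$ on $\mathbb X_f$.

**Assumption 3 (Quadratic cost).** We have $\ell(x,u)=|x|_Q^2+|u|_R^2$ and $V_f(x)=|x|_{P_f}^2$, with $Q,R,P_f\succ0$.

### 2.2 Motivating example

For the scalar model $x^+=ax+bu$, a stabilizing feedback $u=Kx$ remains exponentially stabilizing exactly for slopes below
$$
\frac{1-|a+bK|}{\sqrt{1+K^2}}.
$$
Take a weakly actuated integrator, with $a=1$ and $b>0$ small. The best gain has margin $b/\sqrt{1+b^2}$. The infinite-horizon gain for $Q=R=1$ tends to $-1$ as $b\to0$, so its margin is asymptotic to $b/\sqrt2$. This margin is arbitrarily small, yet it is about 71% of the best one. A useful guarantee must therefore be relative to what the plant allows.

Now take $a=1/2$, $Q=R=1$, $N=1$, and $P_f=b^{-2}$. Near the origin the MPC gain is $-1/(4b)$, whose margin is less than $3b$. The input $u=0$ has margin $1/2$. Hence even a relative guarantee must exclude short horizons combined with arbitrary terminal costs.

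## 3 Mismatch margins

**Definition 1 (Margin of an MPC).** The MPC *tolerates* the slope $\delta\ge0$ if, for each $\rho>0$, there are $\eta,M>0$ and $\lambda\in(0,1)$ with the following property. Every solution of (1) with $u=\kappa_N(x)$ that starts in $\operatorname{lev}_\rho V_N^0$ stays in this set and satisfies $|x(k)|\le M\lambda^k|x(0)|$. The supremum of the tolerated slopes is $\delta_{\rm MPC}$.

This is strong exponential stability on sublevel sets in the sense of Kuntz and Rawlings (2026). Of the competing controllers we ask only Lyapunov stability. A *causal controller* is any rule that selects $u(k)\in\mathbb U$ from $k$ and $x(0),\dots,x(k)$.

**Definition 2 (Optimal margin).** The number $\delta_*$ is the supremum of all $\delta\ge0$ for which there are $\eta,r_0>0$, $\alpha\in\mathcal K$, and a causal controller such that every solution of (1) with $|x(0)|\le r_0$ satisfies $|x(k)|\le\alpha(|x(0)|)$ for all $k$.

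Clearly $\delta_{\rm MPC}\le\delta_*$. Under Assumption 1, a stabilizing linear feedback shows that $\delta_*>0$. The following proposition is all that we use about the competing controllers (see Appendix A.1 for the proof).

**Proposition 1.** Suppose Assumption 1 holds and $0<\delta<\delta_*$. There is a compact, convex, symmetric neighborhood $\mathcal C$ of the origin such that, for each $x\in\mathcal C$, some $u\in\mathbb R^m$ satisfies
$$
Ax+Bu+\delta|(x,u)|\,\mathbb B\subset\mathcal C. \tag{2}
$$

## 4 Inherent robustness and local stability

We recall the inherent robustness theorem of Allan et al. (2017). The statement below is the one in Kuntz and Rawlings (2026, Section 4), specialized to additive disturbances.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\rho>0$. There are $\eta_0>0$, $\beta\in\mathcal{KL}$, and $\alpha\in\mathcal K$ with the following property. Every solution of $x^+=\hat f(x,\kappa_N(x))+w$ with $|w|\le\eta\le\eta_0$ that starts in $\operatorname{lev}_\rho V_N^0$ stays in this set and satisfies $|x(k)|\le\beta(|x(0)|,k)+\alpha(\eta)$.

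**Proposition 2.** Suppose Assumptions 1 and 2 hold. If the origin is locally exponentially stable for $x^+=\hat f(x,\kappa_N(x))+w$, uniformly over $|w|\le\delta|(x,\kappa_N(x))|$, then the MPC tolerates $\delta$.

*Proof.* Let the local estimate hold for $|x(0)|\le r$, and choose $\eta\le\eta_0$ with $\alpha(\eta)\le r/2$. The set $\operatorname{lev}_\rho V_N^0$ is bounded. By Theorem 1, all solutions from it are uniformly bounded and lie in $r\mathbb B$ at some common time $k_0$. They decay exponentially afterward. For $|x(0)|>r$, the first $k_0$ steps are absorbed by increasing $M$. $\square$

For a gain $K$ with $A+BK$ Schur stable, the $H_\infty$ norm from $w$ to $z$ is
$$
\gamma(K):=\max_{|\zeta|=1}\left\|\begin{bmatrix}I\\K\end{bmatrix}\big(I-\zeta(A+BK)\big)^{-1}\right\|.
$$
Under Assumption 3, let $K_N$ be the first gain of the unconstrained $N$-stage problem with data $(A,B,Q,R,P_f)$. The next result is a standard linearization argument (see Appendix A.2).

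**Proposition 3.** Suppose Assumptions 1–3 hold. Then $\kappa_N(x)=K_Nx+o(|x|)$, and $\kappa_N(x)=K_Nx$ near the origin if $\hat f$ is linear. If $A+BK_N$ is Schur stable, then $\delta_{\rm MPC}\ge1/\gamma(K_N)$.

## 5 Guaranteed margins of MPC

Throughout this section, Assumption 1 holds. Let $P\succeq I$ be the stabilizing Riccati solution for $(A,B)$ with $Q=I$ and $R=I$. Let $K$ be the corresponding gain, and put $G:=A+BK$ and $\gamma:=\gamma(K)$. Our task is to bound $\gamma$ in terms of $\delta_*$ alone.

Define the *costate residual*
$$
\mathcal R(p,p^+):=(p-A^\top p^+,\ -B^\top p^+).
$$
The Riccati identities $P=I+A^\top PG$ and $K=-B^\top PG$ give, for all $x\in\mathbb C^n$,
$$
\mathcal R(Px,PGx)=(x,Kx),\qquad |x|_P^2-|Gx|_P^2=|(x,Kx)|^2. \tag{3}
$$

### 5.1 Costate bounds

Fix $0<\delta<\delta_*$ and take $\mathcal C$ from Proposition 1. Its support function $F(p):=\max_{x\in\mathcal C}p^\top x$ is a norm on $\mathbb R^n$.

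**Proposition 4.** We have $\delta^2\|P\|\le1$, so in particular $\delta\le1$. Moreover, for $p,p^+\in\mathbb R^n$,
$$
|\mathcal R(p,p^+)|\le\delta|p^+|\quad\Longrightarrow\quad F(p)\le F(p^+). \tag{4}
$$

*Proof.* Let $x$ maximize $|x|_P$ on $\mathcal C$, and take $u$ from (2). Let $v$ be a unit eigenvector of $P$ for the eigenvalue $\|P\|$. Both points $Ax+Bu\pm\delta|z|v$ lie in $\mathcal C$. Averaging over the sign and using Bellman's inequality gives
$$
|x|_P^2\ge|Ax+Bu|_P^2+\delta^2\|P\||z|^2\ge|x|_P^2+(\delta^2\|P\|-1)|z|^2 .
$$
Since $z\ne0$, the first claim follows.

For (4), choose $x\in\mathcal C$ with $p^\top x=F(p)$, and again take $u$ from (2). Then
$$
F(p)=(p^+)^\top(Ax+Bu)+\mathcal R(p,p^+)^\top z\le(p^+)^\top(Ax+Bu)+\delta|z||p^+|\le F(p^+).\qquad\square
$$

A frequency-domain bound requires a version of (4) for complex costates. Taking real parts is not enough. The real part of $p^+$ can nearly vanish, and then (4) allows almost no residual. The following proposition overcomes this difficulty and is the source of the exponent $5/4$ (see Appendix A.3). Set
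$$
\varepsilon:=10^{-5}\delta^{1/4},\qquad \sigma:=\varepsilon\delta/4. \tag{5}
$$

**Proposition 5.** There is a function $\Psi:\mathbb C^n\to\mathbb R_{\ge0}$ with the following properties.

(a) It is bounded above and below by positive multiples of $|p|$, and $\Psi(\zeta p)=|\zeta|\Psi(p)$ for all $\zeta\in\mathbb C$.

(b) Suppose $p,v,p_+,p_-\in\mathbb C^n$ satisfy, for both signs,
$$
|\mathcal R(p\pm v,p_\pm)|\le\sigma|p_\pm|,\qquad |p_\pm|\ge|p|/2 .
$$
Then $\Psi(p)\le\frac12\big(\Psi(p_+)+\Psi(p_-)\big)$.

**Remark 1.** The proof randomizes the phase of the costate. Moving probability out of a window of width $\varepsilon$, in which the real part is too small, has an amortized cost of order $\varepsilon^3$. Such a window occurs only if the costate has a real component of relative size at most $\varepsilon$. Adding a multiple of that component at the next step uses little residual and gains an amount of order $\delta/\varepsilon$. The two effects balance when $\varepsilon$ is of order $\delta^{1/4}$.

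The function $\Psi$ depends on the unknown set $\mathcal C$. The next proposition eliminates it and leaves an inequality about the nominal regulator only (see Appendix A.4).

**Proposition 6.** Let $|\zeta|=1$ and let $\tau\ge1$ be an integer. For $x\in\mathbb C^n$, put $x_k:=(\zeta G)^kx$, $z_k:=(x_k,Kx_k)$, $p_k:=Px_k$, and
$$
d_k(x):=\frac1{\sigma^2}\Big(\frac{|z_k|^2}{\tau}+\tau|z_{k+1}-z_k|^2\Big)+\tau|p_{k+1}-p_k|^2 .
$$
Then $|Px|\le18\big(\sum_{k\ge0}d_k(x)\big)^{1/2}$.

### 5.2 Quadratic costs

**Theorem 2.** There is an absolute constant $C$ such that every model satisfying Assumption 1 has $\delta_*\le1$ and
$$
\gamma\le C\,\delta_*^{-5/4}\log^2(e/\delta_*).
$$

*Proof.* Fix $0<\delta<\delta_*$ and let $\Pi:=\max_{|\zeta|=1}\|P(I-\zeta G)^{-1}\|$.

*Step 1: elementary bounds.* Let $w\in\mathbb C^n$ be a unit vector, let $|\zeta|=1$, and put $x:=(I-\zeta G)^{-1}w$. By (3),
$$
|(x,Kx)|^2=|x|_P^2-|x-w|_P^2\le2|Px|.
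$$
Thus $\gamma^2\le2\Pi$. Summing the second identity in (3) along a trajectory and applying Parseval's identity gives $\|P\|\le\gamma^2$. Together with Proposition 4, we obtain
$$
\gamma^2\le2\Pi,\qquad \|P\|\le\gamma/\delta\le\gamma/\sigma. \tag{6}
$$
Also, (3) gives $|Gx|_P^2\le(1-\|P\|^{-1})|x|_P^2$, and hence
$$
\|PG^j\|\le\|P\|\Big(1-\frac1{2\|P\|}\Big)^j. \tag{7}
$$

*Step 2: a radial derivative.* Choose $\zeta$ and a unit vector $w$ that attain $\Pi$. Let $y(r):=P(I-r\zeta G)^{-1}w$, so that $|y(1)|=\Pi$. For $r=1-s\in(0,1)$ we have $y'(r)=Px$, where
$$
x:=\sum_{j\ge1}a_j(\zeta G)^jw,\qquad a_j:=jr^{j-1},\qquad a_0:=0.
$$
Direct summation gives
$$
\sum_{j\ge1}a_j^2=\frac{1+r^2}{(1-r^2)^3}\le\frac1{s^3},\qquad
\sum_{j\ge1}(a_j-a_{j-1})^2=\frac2{(1-r)(1+r)^3}\le\frac2s .
$$
For this $x$, the sequence $(z_k)_{k\ge0}$ is part of the correlation of $(a_j)$ with a sequence whose Fourier transform is bounded by $\gamma$. The same holds for $(p_k)_{k\ge0}$ with the bound $\Pi$. Taking differences in $k$ replaces $a_j$ by $a_{j-1}-a_j$. Parseval's identity therefore yields
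$$
\sum_{k\ge0}|z_k|^2\le\frac{\gamma^2}{s^3},\qquad
\sum_{k\ge0}|z_{k+1}-z_k|^2\le\frac{2\gamma^2}s,\qquad
\sum_{k\ge0}|p_{k+1}-p_k|^2\le\frac{2\Pi^2}s .
$$
Let $l:=1+2\log\|P\|$ and $b:=1/(72l)$. For $s\le b^2$, apply Proposition 6 with $\tau:=\lceil b^2/s\rceil\le2b^2/s$. This gives
$$
|y'(1-s)|\le\frac{18}s\Big[\frac{\gamma^2}{\sigma^2}\Big(\frac1{b^2}+4b^2\Big)+4b^2\Pi^2\Big]^{1/2}\le\frac{36}s\Big(\frac\gamma{\sigma b}+b\Pi\Big). \tag{8}
$$

*Step 3: integration.* By (7), we have $|y(1-b^2)|\le\|P\|/b^2$ and $|y'|\le4\|P\|^3$ on $[0,1]$. Use (8) for $b^2/\|P\|^2\le s\le b^2$, and use the uniform bound on $y'$ for smaller $s$. Then
$$
\Pi\le\frac{\|P\|}{b^2}+36l\Big(\frac\gamma{\sigma b}+b\Pi\Big)+4b^2\|P\|\le8000\,l^2\,\frac\gamma\sigma+\frac\Pi2,
$$
where the last step uses (6). Hence $\gamma^2\le2\Pi\le32000\,l^2\gamma/\sigma$.

Proposition 4 gives $\delta\le1$ and $l\le4\log(e/\delta)$. Substituting (5) and letting $\delta\uparrow\delta_*$ completes the proof. $\square$

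The guarantee for MPC now follows.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Suppose Assumptions 1–3 hold with $Q=I$ and $R=I$. Then
$$
\delta_{\rm MPC}\ge c\,\frac{\delta_*^{5/4}}{\log^2(e/\delta_*)}
$$
in each of these cases:

(a) $N\ge N_0$, where $N_0$ depends only on $(A,B,P_f)$;

(b) $N\ge1$ is arbitrary and $P\preceq P_f\preceq(1+\nu)P$, where $\nu>0$ depends only on $(A,B)$.

*Proof.* All gains in some neighborhood of $K$ are stabilizing and satisfy $\gamma(\cdot)\le2\gamma$. We claim that $K_N$ lies in this neighborhood.

In case (a), this holds because the Riccati iteration started at $P_f$ converges to $P$. In case (b), the Riccati map is monotone, fixes $P$, and sends $(1+\nu)P$ to a matrix no larger than $(1+\nu)P$. All iterates therefore lie between $P$ and $(1+\nu)P$, and the claim holds for small $\nu$.

Proposition 3 gives $\delta_{\rm MPC}\ge1/(2\gamma)$. Theorem 2 then applies, with $c=1/(2C)$. $\square$

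**Remark 2.** The choice of identity weights only matches the cost to the norm in which mismatch is measured. By a change of variables, Theorem 3 holds for all $Q,R\succ0$ if both margins are defined with the slope condition $|w|_Q\le\delta\sqrt{\ell(x,u)}$.

**Remark 3.** Consider a parametric plant $x^+=f(z,\theta)$ with $f(0,\theta)=0$ and $\partial_zf$ continuous, as in Kuntz and Rawlings (2026). Let $\theta$ vary arbitrarily in a compact set on which $\|\partial_zf(0,\theta)-[A\ B]\|<\delta_{\rm MPC}$. Near the origin this plant satisfies (1) with a tolerated slope. The closed loop is therefore locally exponentially stable, with no further smallness condition on $\theta$.

**Remark 4.** The proof gives $C=3\cdot10^{11}$, so Theorem 2 is a scaling law and not a numerical estimate. For a given design, one should compute $1/\gamma(K_N)$ and use Proposition 3. Since $\Pi\le\|P\|\gamma$, Step 1 and Proposition 4 also give $1/\gamma\ge\delta_*^2/2$, which has a worse exponent but a usable constant.

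### 5.3 $q$-norm costs

A different cost removes the loss in Theorem 3, while the predictions remain nominal.

**Theorem 4.** Suppose Assumption 1 holds and $0<\delta<\delta_*$. There are an even integer $q$, matrices $H$ and $H_f$ of full column rank, and $c_f>0$ such that
$$
\ell(z):=\|Hz\|_q^q,\qquad V_f(x):=\|H_fx\|_q^q
$$
satisfy Assumption 2, and the resulting MPC tolerates $\delta$ for every $N\ge1$.

*Proof.* Choose $\delta<\delta_1<\delta_2<\delta_*$. Apply Proposition 1 with slope $\delta_2$, let $W$ be the norm with unit ball $\mathcal C$, and define
$$
Y(z):=\max_{|w|\le\delta_1|z|}W(Ax+Bu+w).
$$
This function is homogeneous, subadditive, and positive for $z\ne0$, so it is a norm.

Let $r\mathbb B\subset\mathcal C\subset b\mathbb B$. If $W(x)=1$ and $u$ is given by Proposition 1, each point $Ax+Bu+w$ in the definition of $Y$ is the center of a ball of radius $(\delta_2-\delta_1)r$ inside $\mathcal C$. Define $\lambda\in(0,1)$ by $\lambda^{-3}=1+(\delta_2-\delta_1)r/b$. By homogeneity, every $x$ has an input $u(x)$ with
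$$
Y(x,u(x))\le\lambda^3W(x).
$$

Approximating the unit balls by polytopes, choose $H$ and $H_f$ such that
$$
Y(z)\le\|Hz\|_\infty\le Y(z)/\lambda,\qquad W(x)\le\|H_fx\|_\infty\le W(x)/\lambda .
$$
Let $d$ be their total number of rows, and choose an even $q$ with $d^{1/q}\le1/\lambda$. By differentiability, all sufficiently small $z$ satisfy
$$
W(\hat f(z)+w)\le Y(z)\quad\text{whenever } |w|\le\delta|z|. \tag{9}
$$
For small $x$, the point $z=(x,u(x))$ is small. Thus $u(x)\in\mathbb U$ and
$$
\ell(z)+V_f(\hat f(z))\le d\,(Y(z)/\lambda)^q\le(\lambda W(x))^q\le V_f(x).
$$
Hence Assumption 2 holds for small $c_f$. Applying $u(x)$ and then the terminal inputs shows that $V_N^0(x)\le(\lambda W(x))^q$ on $\mathbb X_f$.

Since $Y(x,\kappa_N(x))^q\le\ell(x,\kappa_N(x))\le V_N^0(x)$, we obtain $Y(x,\kappa_N(x))\le\lambda W(x)$. By (9), the plant satisfies $W(x^+)\le\lambda W(x)$ near the origin. Proposition 2 finishes the proof. $\square$

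## 6 Example: the exponent is sharp

For $0<\omega\le1/100$, consider the weakly actuated oscillator
$$
\hat f(x,u)=\begin{bmatrix}\cos\omega&-\omega\sin\omega\\ \omega^{-1}\sin\omega&\cos\omega\end{bmatrix}x+\begin{bmatrix}0\\ \omega^4\end{bmatrix}u,\qquad \mathbb U=[-1,1]. \tag{10}
$$
It is controllable, so Assumption 1 holds.

**Theorem 5.** For the model (10), we have $\omega^4/20\le\delta_*\le\omega^4$. Every MPC satisfying Assumptions 2 and 3, with any weights and any horizon, has
$$
\delta_{\rm MPC}\le1000\,\omega^5\le1000\,(20\delta_*)^{5/4}.
$$

*Proof.* Put $y:=x_1+i\omega x_2$ and $\hat y:=e^{i\omega}y$. Then $|x|\le|y|/\omega$, and the plant becomes
$$
y^+=\hat y+i\omega^5u+w_1+i\omega w_2 .
$$

*Step 1: $\delta_*\ge\omega^4/20$.* Let $\delta=\omega^4/20$. Call a step *active* if $|\operatorname{Re}\hat y|\le\omega|y|$. Use $u=-\omega^{-3}\operatorname{Im}\hat y$ at active steps and $u=0$ otherwise. This input is admissible near the origin.

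At an active step, $|z|\le2\omega^{-3}|y|$, so $|w|\le\omega|y|/10$. Normalize $|y|=1$, and write $a:=|\operatorname{Re}\hat y|\le\omega$ and $b:=|\operatorname{Im}\hat y|\in[0.99,1]$. Then
$$
|y^+|^2\le(a+\omega/10)^2+\big(b-\omega^2(b-0.1)\big)^2\le1-\omega^2 .
$$

At any other step, $|y^+-\hat y|\le\omega^3|y|/20$, so the argument of $y$ advances by between $0.9\omega$ and $1.1\omega$. The two active sectors are opposite each other and have width at least $2\omega$. Hence at most $4/\omega$ inactive steps occur in a row. Together they multiply $|y|$ by at most $e^{\omega^2/5}$, while an active step multiplies it by at most $e^{-\omega^2/2}$. The closed loop is therefore locally exponentially stable.

*Step 2: $\delta_*\le\omega^4$.* Suppose $\omega^4<\delta<\delta_*$. Since $|Bu|\le\omega^4|z|$, the inclusion (2) gives $Ax+(\delta-\omega^4)|x|\mathbb B\subset\mathcal C$ for every $x\in\mathcal C$. The matrix $A$ preserves $|y|$, so this is impossible at a maximizer of $|y|$ on $\mathcal C$.

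*Step 3: a robust linear gain must be small.* Suppose a quadratic cost MPC has $\delta_{\rm MPC}>1000\omega^5$. By Proposition 3, its control law near the origin has the form
$$
\omega^5u=g_1\operatorname{Re}\hat y-g_2\operatorname{Im}\hat y .
$$
The mismatch $w=(\theta\omega^5u,0)$ with $|\theta|\le1000$ is admissible near the origin. By linearity, the system
$$
y^+=\hat y+(\theta+i)(g_1\operatorname{Re}\hat y-g_2\operatorname{Im}\hat y) \tag{11}
$$
is then exponentially stable for all sequences with $|\theta(k)|\le1000$.

For constant $\theta$, the real $2\times2$ matrix of (11) has determinant and trace
$$
D=1+\theta g_1-g_2,\qquad T=(1+D)\cos\omega-(g_1+\theta g_2)\sin\omega .
$$
Stability requires $D<1$ and $T<1+D$. The first condition at $\theta=\pm1000$ gives $|g_1|<g_2/1000$. The second at $\theta=-1000$ gives $999g_2<2\tan(\omega/2)$. Thus $0<g_2<\omega/900$.

*Step 4: a small gain can be destabilized.* Write $\hat y=|y|e^{i\varphi}$ and $v:=g_1\cos\varphi-g_2\sin\varphi$. At each step choose $\theta=\pm100$ so that $\theta v\cos\varphi\ge0$. Then
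$$
y^+=\hat y\,\big(1+(\theta+i)ve^{-i\varphi}\big),\qquad|(\theta+i)v|\le\omega/8 .
$$
So $\varphi$ advances by between $0.8\omega$ and $1.2\omega$ per step. Taking the real part of the factor gives
$$
\frac{|y^+|}{|y|}\ge1+100|v\cos\varphi|-|v|\ge1+g_2\big(50|\sin2\varphi|-1.2\big).
$$
This ratio is always at least $e^{-2g_2}$. It is at least $e^{30g_2}$ on the arcs where $|\sin2\varphi|\ge1/\sqrt2$. These arcs and the gaps between them all have length $\pi/4$. Crossing an arc takes at least $0.6/\omega$ steps, and crossing a gap takes at most $1/\omega$ steps. Hence $|y(k)|\to\infty$, a contradiction. $\square$

The nonlinear controller succeeds because it acts only when the error in the input direction is nearly tangent to the orbit. A linear law cannot concentrate its action in this way. On (10), quadratic cost MPC attains a vanishing fraction of the optimal margin as $\omega\to0$, whereas the MPC of Theorem 4 attains any prescribed fraction below one.

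## 7 Conclusion

For differentiable models under state feedback, with constraints inactive at the setpoint, nominal MPC has a guaranteed margin relative to the best causal controller. Against unstructured time-varying mismatch of small amplitude, an untuned quadratic cost and a long horizon give a margin of at least order $\delta_*^{5/4}$, up to a squared logarithm. No quadratic tuning improves this exponent in the worst case. Suitable $q$-norm costs approach $\delta_*$, so the loss is due to the quadratic cost and can be removed without a disturbance model in the predictions.

Several questions remain. We do not know whether a logarithmic factor is necessary, and the constants are far from optimized. The admissible amplitude $\eta$ comes from inherent robustness and is not compared with the best possible one. Theorem 4 requires the set $\mathcal C$ and gives no useful bound on the size of the costs. Output feedback and constraints that are active at the setpoint are not covered.

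## Appendix A Proofs of the propositions

### A.1 Proof of Proposition 1

Choose $\delta_1>\delta$, together with $\eta$, $r_0$, $\alpha$, and a controller as in Definition 2. Take $r\in(0,r_0]$ so small that $b:=\alpha(r)<\eta$ and
$$
|\hat f(z)-Ax-Bu|\le(\delta_1-\delta)|z|\quad\text{for }|z|\le b/\delta_1 .
$$
Let $Z$ be the set of all pairs $(x(k),u(k))$ that occur on closed-loop solutions with slope $\delta_1$ and $|x(0)|\le r$. Let $X$ be its projection onto the state. Then $r\mathbb B\subset X\subset b\mathbb B$.

For $z\in Z$, the set $X$ contains the ball with center $\hat f(z)$ and radius $\min\{\delta_1|z|,\eta\}$. This radius is at most $b<\eta$. It therefore equals $\delta_1|z|$, and $|z|\le b/\delta_1$. Consequently $Ax+Bu+\delta|z|\mathbb B\subset X$.

Let $\bar Z$ be the closed convex hull of $Z\cup(-Z)$, which is compact, and let $\mathcal C$ be its projection onto the state. The set of $z$ satisfying (2) is closed and symmetric. It is convex because $\mathcal C$ and $|\cdot|$ are convex. It contains $Z$, so it contains $\bar Z$. $\square$

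### A.2 Proof of Proposition 3

Let $J(x,\mathbf u)$ be the objective with $\hat f$ replaced by its linearization, and let $Lx$ be its unconstrained minimizer. Then
$$
J(x,\mathbf u)\ge J(x,Lx)+\lambda_{\min}(R)|\mathbf u-Lx|^2,\qquad V_N(x,\mathbf u)-J(x,\mathbf u)=o(|(x,\mathbf u)|^2).
$$
For small $x$, the sequence $Lx$ is feasible. Also $|\mathbf u^0(x)|=O(|x|)$, because $V_N^0(x)\le V_f(x)$. Therefore
$$
\lambda_{\min}(R)|\mathbf u^0(x)-Lx|^2\le V_N(x,\mathbf u^0(x))-V_N(x,Lx)+o(|x|^2)\le o(|x|^2).
$$
The remainder is zero when $\hat f$ is linear. This proves the statements about $\kappa_N$.

Now let $G_N:=A+BK_N$ be Schur stable, and let $\delta<\delta'<1/\gamma(K_N)$. The strict bounded real lemma gives $X\succ0$ and $a>0$ such that, for all $x$ and $\tilde w$,
$$
|G_Nx+\tilde w|_X^2-|x|_X^2\le|\tilde w/\delta'|^2-|(x,K_Nx)|^2-a|x|^2 .
$$
Near the origin, the closed loop with slope $\delta$ has the form $x^+=G_Nx+\tilde w$ with $|\tilde w|\le\delta'|(x,K_Nx)|$. So it is locally exponentially stable, uniformly in the mismatch. Proposition 2 gives the result. $\square$

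### A.3 Proof of Proposition 5

Put $L:=160000$, $t_0:=10^{-4}$, and $\mu:=4L\varepsilon^3$. From (5) and $\delta\le1$, we have
$$
\mu\le10^{-9},\qquad\varepsilon\le t_0/10,\qquad2\sigma=\delta\varepsilon/2,\qquad2\sigma+2\mu\varepsilon\le\delta t_0/4. \tag{12}
$$

**Real slices.** For $p\in\mathbb C^n$ and $s\in\mathbb R$, write
$$
p[s]:=\operatorname{Re}\big((1+is)p\big)=a+sb,\qquad a:=\operatorname{Re}p,\quad b:=-\operatorname{Im}p .
$$
Let $h(p)$ be a minimizer of $|p[s]|$ over $|s|\le0.02$. Then
$$
|p[s]|\ge\tfrac12|p|\,|s-h(p)|\qquad\text{for }|s|\le0.02. \tag{13}
$$
Indeed, minimality of $h(p)$ gives $|p[s]|^2\ge|b|^2(s-h(p))^2$, which proves (13) if $|b|\ge|p|/2$. If $|b|<|p|/2$, then $|p[s]|\ge0.85|p|$ on the whole interval.

Set $\chi(p):=1$ if $|p[h(p)]|\le\varepsilon|p|$, and $\chi(p):=0$ otherwise.

**Splitting.** All random variables below are real and take finitely many values. With $\xi'$ an independent copy of $\xi$, define
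$$
\Phi(\xi):=\tfrac14\,\mathbb E|\xi-\xi'|-100\,\mathbb E\xi^2 .
$$
To *split $\xi$ at $(h,t)$* means to add $\pm2t$, with an independent fair sign, on the event $|\xi-h|<t$. The result $\tilde\xi$ satisfies $|\tilde\xi-h|\ge t$. If the event has probability $\pi_0$, then
$$
\Phi(\tilde\xi)-\Phi(\xi)\ge\tfrac14t\pi_0^2-400t^2\pi_0\ge-Lt^3. \tag{14}
$$
To see this, note that the second moment increases by $4t^2\pi_0$. Conditionally on $(\xi,\xi')$, the expected distance between the two copies does not decrease, by Jensen's inequality. If both copies lie in the window, at distance $d<2t$, their expected distance becomes $d/2+2t\ge d+t$. The second inequality in (14) follows by minimizing over $\pi_0$. This is a version of Lemma 5.2 in the arXiv version of Paterson et al. (2009).

**The function $\Psi$.** Define
$$
J(p,\xi):=\exp\big(\Phi(\xi)+L\varepsilon^3\chi(p)\big)\,\mathbb E\,F(p[\xi]),\qquad
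\Psi(p):=\sup_{|\zeta|=1,\ \xi}J(\zeta p,\xi).
$$
The function $\bar F(p):=\max_{|\zeta|=1}F(\operatorname{Re}(\zeta p))$ is a norm on $\mathbb C^n$. With $y:=(\mathbb E\xi^2)^{1/2}$, we have $\mathbb E|\xi-\xi'|\le\sqrt2\,y$. Also $F(p[s])\le\sqrt{1+s^2}\,\bar F(p)$. Hence
$$
\Phi(\xi)\le0.36y-100y^2\le4\cdot10^{-4},\qquad
J(p,\xi)\le\bar F(p)\exp(0.36y-99y^2+10^{-9}). \tag{15}
$$
Taking $\xi=0$ for the lower bound, we find $\bar F\le\Psi\le2\bar F$. Homogeneity is immediate, so (a) holds.

**Near-maximizers.** For (b), we may assume $p\ne0$ and scale all four vectors so that $\bar F(p)=1$. Fix $0<\iota\le10^{-6}$. After multiplying the four vectors by a common number of modulus one, there is $\xi$ with
$$
J(p,\xi)\ge e^{-\iota}\Psi(p)\ge e^{-\iota}. \tag{16}
$$
By (15), this forces $y<0.005$ and $\mathbb EF(p[\xi])\ge0.999$. The function $s\mapsto F(p[s])$ is $1$-Lipschitz, so $F(p[0])\ge0.994$ and
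$$
0.98\le F(p[s])\le1.01\qquad\text{for }|s|\le0.01. \tag{17}
$$

Clip $\xi$ to $[-0.01,0.01]$, and let $d$ be the expected distance moved. Then $\Phi$ increases by at least $2d-d/2$, while $\log\mathbb EF(p[\xi])$ decreases by at most $d/0.98$. So (16) is preserved, and we may assume $|\xi|\le0.01$.

We also have
$$
\mathbb P(|\xi-h|<t_0)\le1/3\qquad\text{for every }h\in\mathbb R. \tag{18}
$$
Otherwise, by (14), splitting at $(h,t_0)$ would raise $\Phi$ by more than $t_0/100\ge\iota$. It would not lower $\mathbb EF(p[\xi])$, by convexity. The new value of $J$ would then exceed $\Psi(p)$.

**Recovering the factor $\exp(L\varepsilon^3\chi(p))$.** Let $p^\circ:=p[h(p)]$. Define the random variable
$$
\theta:=\begin{cases}\mu,&\text{if }\chi(p)=1,\ \ |\xi-h(p_+)|\ge t_0,\ \text{ and }\ |\xi-h(p_-)|\ge t_0,\\0,&\text{otherwise.}\end{cases}
$$
Then $\theta|p^\circ|\le\theta\varepsilon|p|$, and (18) gives $\mathbb E\theta\ge\mu\chi(p)/3$. With $\xi_1:=\xi+\theta(\xi-h(p))$, we have the identity
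$$
p[\xi_1]+\theta p^\circ=(1+\theta)\,p[\xi].
$$
By (17) and $\theta\le10^{-9}$, it follows that
$$
\mathbb EF(p[\xi_1]+\theta p^\circ)\ge e^{0.9\,\mathbb E\theta}\,\mathbb EF(p[\xi]).
$$
Since $|\xi_1-\xi|\le0.03\theta$ and $|\xi_1|+|\xi|\le0.021$,
$$
\Phi(\xi_1)\ge\Phi(\xi)-(0.5+2.1)(0.03)\,\mathbb E\theta\ge\Phi(\xi)-0.08\,\mathbb E\theta .
$$
The net gain in the exponent is at least $0.82\,\mathbb E\theta\ge L\varepsilon^3\chi(p)$. Using this and then the convexity of $F$, we obtain
$$
J(p,\xi)\le e^{\Phi(\xi_1)}\,\mathbb EF(p[\xi_1]+\theta p^\circ)\le\frac12\sum_\pm e^{\Phi(\xi_1)}\,\mathbb EF\big((p\pm v)[\xi_1]+\theta p^\circ\big). \tag{19}
$$

**Applying the real inequality.** Fix a sign. If $\chi(p_\pm)=0$, let $\xi_2:=\xi_1$. Otherwise, obtain $\xi_2$ by splitting $\xi_1$ at $(h(p_\pm),\varepsilon)$. In both cases $|\xi_2|\le0.02$. By (13), (14), and the definition of $\chi$,
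$$
\Phi(\xi_1)\le\Phi(\xi_2)+L\varepsilon^3\chi(p_\pm),\qquad|p_\pm[\xi_2]|\ge\varepsilon|p_\pm|/2 .
$$
On the event $\theta=\mu$, we have $|\xi_1-h(p_\pm)|\ge t_0/2\ge\varepsilon$. On this event $\xi_2=\xi_1$, and (13) gives the stronger bound $|p_\pm[\xi_2]|\ge t_0|p_\pm|/4$.

The map $\mathcal R$ is linear with real coefficients, so it commutes with taking slices. The two hypotheses of (b) and then (12) give, for either value of $\theta$,
$$
\big|\mathcal R\big((p\pm v)[\xi_2]+\theta p^\circ,\ p_\pm[\xi_2]\big)\big|\le(2\sigma+2\theta\varepsilon)|p_\pm|\le\delta\,|p_\pm[\xi_2]| .
$$
The increment $\xi_2-\xi_1$ has mean zero given $\xi$, and $\theta$ is a function of $\xi$. Jensen's inequality and (4) therefore yield
$$
\mathbb EF\big((p\pm v)[\xi_1]+\theta p^\circ\big)\le\mathbb EF\big((p\pm v)[\xi_2]+\theta p^\circ\big)\le\mathbb EF(p_\pm[\xi_2]).
$$
So the corresponding summand in (19) is at most $J(p_\pm,\xi_2)\le\Psi(p_\pm)$. Combining this with (16) and letting $\iota\to0$ proves (b). $\square$

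### A.4 Proof of Proposition 6

Define $\mathcal N(x)^2:=\sum_{k\ge0}d_k(x)$ and $\mathcal E(x)^2:=\sum_{k<\tau}d_k(x)$. These are positive definite Hermitian forms, and
$$
\mathcal E\le\mathcal N,\qquad\mathcal N(x_\tau)^2=\mathcal N(x)^2-\mathcal E(x)^2 .
$$
For $0\le k<\tau$, the Cauchy–Schwarz inequality gives
$$
|z_k|\le\min_{j<\tau}|z_j|+\sum_{j<\tau}|z_{j+1}-z_j|\le\sqrt2\,\sigma\mathcal E(x),\qquad|p_{k+1}-p_0|\le\mathcal E(x).
$$
Call $x$ *good* if $|Px|\ge3\mathcal E(x)$. For a good $x$, the numbers $|p_0|,\dots,|p_\tau|$ lie between $\frac23|p_0|$ and $\frac43|p_0|$. By (3), it then also holds that
$$
|\mathcal R(p_k,\bar\zeta p_{k+1})|=|z_k|\le\sigma|p_{k+1}|\qquad(0\le k<\tau).
$$
Suppose that $x+y$ and $x-y$ are good and that $|P(x\pm y)|\ge|Px|$. Apply Proposition 5 once with $p=Px$, $v=Py$, and $p_\pm=PG(x\pm y)$. Then apply it $\tau-1$ more times along each branch with $v=0$. This gives
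$$
\Psi(Px)\le\tfrac12\big(\Psi(P(x_\tau+y_\tau))+\Psi(P(x_\tau-y_\tau))\big). \tag{20}
$$

Assume, for a contradiction, that some $g$ satisfies $|Pg|>18\mathcal N(g)$. Let $x\ne0$. If $x$ is good, take $y=0$. Otherwise, take the positive multiple $y$ of $g$ with $\mathcal N(y)=\mathcal E(x)/2$. In this second case $|Py|>9\mathcal E(x)$ and $\mathcal E(x\pm y)\le\frac32\mathcal E(x)$, so
$$
|P(x\pm y)|\ge6\mathcal E(x)\ge\max\{|Px|,\ 3\mathcal E(x\pm y)\}.
$$
Thus (20) holds in both cases.

By Proposition 5(a), the number $\Lambda:=\sup_{x\ne0}\Psi(Px)/\mathcal N(x)$ is finite and positive. From (20) and the parallelogram law,
$$
\Psi(Px)\le\Lambda\big(\mathcal N(x_\tau)^2+\mathcal N(y_\tau)^2\big)^{1/2}\le\Lambda\big(\mathcal N(x)^2-\tfrac34\mathcal E(x)^2\big)^{1/2}
$$
for every $x\ne0$. The norms $\mathcal E$ and $\mathcal N$ are equivalent, so this contradicts the definition of $\Lambda$. $\square$
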